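# Convergent relaxations of lower semi-continuous factorable functions with step discontinuities

Claude

*Autonomous unpublished manuscript*

**Abstract** Wechsung and Barton proved that McCormick relaxations of a lower semi-continuous factorable function converge if the interval bounds of every factor are exact in the limit. This hypothesis can fail when discontinuities meet. It is removed here, for functions built from continuous operations and arbitrarily nested steps, by tightening the relaxations without adding variables. The construction uses one problem-dependent univariate function, called a gauge, which always exists. For analytic intrinsic functions and real powers, every sufficiently high power is a suitable gauge, and a factorization with $m$ factors in $n$ variables grows to $O(nm)$ factors. For a fixed algebraic library and rational data, a sufficient exponent is determined by the input length alone. Convergence rates are derived under regularity conditions on the interval extensions. Given a suitable gauge and exact arithmetic, branch-and-bound encloses the infimum to any tolerance in finitely many steps, and a variant does so without semi-continuity.

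**Keywords** Global optimization · Discontinuous functions · McCormick relaxations · Dependency problem · O-minimal structures

**Mathematics Subject Classification** 90C26 · 65G40 · 65K05 · 03C64

## 1 Introduction

Consider the nonconvex program

$$f^*=\inf_{x\in X}f(x),\tag{P}$$

where $X\subset\mathbb R^n$ is a compact interval and $f$ is computed by $m$ factors, each a variable, a sum, a product, a continuous univariate function or a step. Branch-and-bound methods [7] need lower bounds that become exact on shrinking intervals. Without steps, McCormick relaxations [11] supply such bounds, and their convergence is well understood [3, 13].

Wechsung and Barton [16] extended these relaxations to steps. Their main result, Theorem 8 of [16], states that the minimum of the convex relaxation tends to $f(x^*)$ when the interval shrinks to $x^*$. It requires lower semi-continuity of $f$ and their Assumption 4, by which the interval bounds of *every factor* are exact in the limit. Both the assumption and the conclusion fail for a step subtracted from itself. The sufficient conditions in [16, Appendix A] restrict how discontinuities may meet, and the lower bounds stall in the hybrid system of [16, Section 4.2]. Convergence of the upper bounds rests on a further cone condition at a minimizer, Assumption 5 of [16].

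In this paper, both assumptions are dispensed with. The original relaxation is replaced by its maximum with the McCormick relaxations of certain minorants of $f$, which depend on a gauge $\gamma$. The results are as follows.

- For every lower semi-continuous $f$ and every admissible gauge, the new relaxations converge at every point (Theorem 2). Hölder and linear rates hold under additional regularity (Theorem 3).
- An admissible gauge always exists (Theorem 1). If the intrinsic functions are definable in an o-minimal structure, as the usual ones are, then $n+1$ minorants and $O(nm)$ factors suffice, however the steps are nested. For a fixed algebraic library and rational data, the enlarged factorization can be written down in polynomial time.
- With an admissible gauge, branch-and-bound terminates with an enclosure of $f^*$ of any prescribed width (Theorem 4). A variant does so for functions that are not semi-continuous (Theorem 5).

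For general data the gauge has to be supplied. Remark 2 shows that some such information is unavoidable.

The closest earlier work, besides [16], is Wechsung's thesis [15], which branches on discontinuous factors. Fixing the outputs of $q$ steps may produce $2^q$ cases and does not by itself decide which of them occur; see Example 2. Shifting the threshold of a step is an established device. Zheng et al. [19] use it for affine combinations of Heaviside composites and prove convergence of the optimal values as the shift vanishes. Treating small quantities as zero also underlies the stabilization of algebraic algorithms [14] and $\delta$-uniform machines [2]. Upper bounds that certify a nearby feasible point appear in [9] for smooth problems under a constraint qualification. For Boolean circuits, the analogous task of removing hazards can require exponential growth [8].

The existence proofs draw on known ideas as well. Conditions (G2) and (G3) below are inequalities of Łojasiewicz type [5]. Condition (G1) expresses the principle, familiar from Wilkie's valuation inequality [18], that $n$ variables generate at most $n$ widely separated scales. Replacing infinitesimals by repeated squares is standard in real complexity theory [10]. The contribution here is a sequence of thresholds, each computed from the preceding evaluation of $f$, whose interval bounds converge even where that evaluation is discontinuous.

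Section 2 constructs the relaxations and proves their convergence. Section 3 applies them in branch-and-bound, Section 4 contains examples, and Section 5 concludes. The existence of gauges and the case without semi-continuity are treated in Appendices A and B.

*Notation* The set of compact subintervals of $X$ is $\mathbb IX$, and $w(Z)$ is the longest edge length of $Z$. The norm is the maximum norm, and $a_+=\max\{a,0\}$. The step is $\pi(a)=0$ for $a\le0$ and $\pi(a)=1$ for $a>0$. Its interval extension on $[\underline a,\overline a]$ is $[\pi(\underline a),\pi(\overline a)]$. Arithmetic is exact throughout.

## 2 Relaxations of factorable functions with steps

This section first fixes the class of functions. An evaluation with shifted steps is then introduced and iterated, and the resulting relaxations are studied on shrinking intervals.

### 2.1 Factorizations and modes

A *factorization* of $f$ is a list $v_1,\dots,v_m$ with $v_k=x_k$ for $k\le n$ and $v_m=f$. Each later factor is the sum or product of two earlier ones, or a univariate intrinsic function of an earlier one. Constants count as intrinsic functions. The following is assumed throughout.

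**Assumption 1** Each intrinsic function is $\pi$ or is continuous. Its domain contains the interval bound of its argument computed on $X$. Each continuous intrinsic function $\varphi$ has an inclusion monotonic interval extension $\Phi$ such that $\Phi(V^l)\to[\varphi(a),\varphi(a)]$ whenever $V^l\to[a,a]$. Its convex and concave relaxations are continuous and do not weaken when the interval shrinks.

These are Assumptions 1–3 of [16], with the discontinuities written as steps as in Section 2.2 there, and with the convergence of $\Phi$ made explicit.

For each factor $v$ and each $Z\in\mathbb IX$, McCormick's procedure yields an inclusion monotonic enclosure $[\underline v(Z),\overline v(Z)]$ of $v(Z)$. It also yields a continuous convex function $\check v^Z$ with

$$\underline v(Z)\le\check v^Z\le v\quad\text{on }Z.\tag{1}$$

These functions are *partition monotonic*: $\check v^{Z'}\ge\check v^Z$ on $Z'$ if $Z'\subset Z$. See [16, Definition 3, Lemma 3, Theorems 2, 3 and 5]. Put $M=\overline f(X)-\underline f(X)$.

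A step whose interval on $X$ is degenerate is replaced by the corresponding constant. Let $q$ steps remain, numbered in order of evaluation. Each has the interval $[0,1]$ on $X$.

**Definition 1** For a *mode* $\sigma\in\{0,1\}^q$, replace the output of the $j$th step by $\sigma_j$ for all $j$. Let $f^\sigma$ be the resulting last factor and $g_j^\sigma$ the resulting argument of the $j$th step. The set of all *switching functions* $g_j^\sigma$ is denoted by $G$, and $Q=|G|$.

By induction, every factor of the modified list stays in its original interval on $X$. Hence $f^\sigma$ and $g_j^\sigma$ are defined and continuous on $X$. Since $g_j^\sigma$ depends only on $\sigma_1,\dots,\sigma_{j-1}$, one has $Q<2^q$. If no step feeds into another, then $Q\le q$.

### 2.2 Evaluation with shifted steps

**Definition 2** For $x\in X$ and $t\in[0,\frac12]$, evaluate the factorization with every step $\pi(a)$ replaced by $\pi(a-t)$. Let $a_j$ be the value of $a$ at the $j$th step, $\sigma(x,t)$ the vector of step outputs, and $h(x,t)$ the last factor. With $E_0=0$, append the factors

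$$\psi_j=(t-|a_j-t|)_+,\qquad E_j=E_{j-1}+(\psi_j-E_{j-1})_+,\qquad e(x,t)=t-(t-E_q)_+ .\tag{2}$$

Thus $\sigma(x,t)$ is the unique mode with $\sigma_j=\pi(g_j^\sigma(x)-t)$ for all $j$, and $h(x,t)=f^{\sigma(x,t)}(x)$. Write $\sigma(x)=\sigma(x,0)$. As a number, $e=E_q=\max\{0,\psi_1,\dots,\psi_q\}$. The particular form (2) matters for the interval bounds.

**Lemma 1** *Let $\sigma=\sigma(x,t)$ and $e=e(x,t)$.*

(a) *One has $0\le e\le t$. Moreover, $g_j^\sigma(x)\le e$ if $\sigma_j=0$, and $g_j^\sigma(x)>t$ if $\sigma_j=1$.*

(b) *If $e>0$, then $e\le g(x)<2t$ for some $g\in G$.*

(c) *One has $e=0$ if and only if none of the numbers $g_j^{\sigma(x)}(x)$ lies in $(0,2t)$. In that case $h(x,t)=f(x)$.*

*Proof* Note that $\psi_j=\min\{a_j,2t-a_j\}_+\le t$. This is positive exactly when $a_j\in(0,2t)$, and then $\psi_j\le a_j$. If $\sigma_j=0$, then $a_j\le t$ and $\psi_j=(a_j)_+$. This proves (a) and (b).

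If $a\notin(0,2t)$, then $\pi(a-t)=\pi(a)$. Hence, if either the shifted or the original evaluation meets no $a_j$ in $(0,2t)$, the two agree by induction on $j$. This proves (c). □

### 2.3 Admissible gauges

**Definition 3** A *gauge* is a continuous, strictly increasing function $\gamma$ on $[0,\frac12]$ with $0\le\gamma(s)\le s/2$. Both $\gamma$ and $\gamma^{-1}$ are extended continuously to $\mathbb R$ by constants. With $y_0=\frac12$, the *cusp* of $\gamma$ in $\mathbb R^d$ is

$$K_\gamma^d=\{(y_1,\dots,y_d):0<y_i\le\gamma(y_{i-1}),\ i=1,\dots,d\}.$$

**Definition 4** Let $\gamma$ be a gauge and $r\ge0$ an integer. Consider the following conditions, the last three being required for all $s\in(0,\gamma(\frac12)]$.

- **(G1)** $(g_0(x),\dots,g_r(x))\notin K_\gamma^{r+1}$ for all $x\in X$ and $g_0,\dots,g_r\in G$.
- **(G2)** If $x\in X$, $t\in[s,\frac12]$ and $e(x,t)\le\gamma(s)$, then $h(x,t)\le f(x)+s$.
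- **(G3)** If $x\in X$, $t\in[s,\frac12]$ and $e(x,t)\le\gamma(s)$, then some $y\in X$ satisfies $\|y-x\|\le s$ and $f(y)\le h(x,t)+s$.
- **(G4)** Some $x\in X$ satisfies $e(x,\gamma(s))=0$ and $f(x)\le f^*+s$.

The pair $(\gamma,r)$ is *admissible* if (G1), (G3) and (G4) hold and, when $f$ is lower semi-continuous, (G2) holds as well.

A factorization is called *tame* if its continuous intrinsic functions, restricted to the intervals of their arguments on $X$, are definable in one o-minimal structure on the real field [4]. It is *polynomially tame* if the structure can be taken polynomially bounded, meaning that every definable univariate function grows at most like a power at infinity.

By [12], a factorization is polynomially tame if each continuous intrinsic function is semialgebraic, a real power, or analytic near the interval of its argument. This covers $\exp$, $\log$, $\sin$, $|\cdot|$, roots and the cost correlations of [16].

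**Theorem 1**

(a) *There is always a gauge $\gamma$ such that $(\gamma,Q)$ is admissible.*

(b) *If the factorization is tame, then $(\gamma,n)$ is admissible for some gauge. If it is polynomially tame, this holds with $\gamma(s)=s^N$ for all sufficiently large integers $N$.*

(c) *Fix a finite library of continuous functions whose graphs are semialgebraic over $\mathbb Q$. There is an integer $c$, depending only on the library, with the following property. Suppose that $X$ has rational endpoints, that the factorization uses only the library, $\pi$ and rational constants, and that these data take $L\ge2$ bits. Then $(s^N,n)$ is admissible for all integers $N\ge2^{L^c}$.*

(d) *If every $g\in G$ is affine and every $f^\sigma$ is Lipschitz, then $(\kappa s,n)$ is admissible for all sufficiently small $\kappa>0$.*

The proof is given in Appendix A.

### 2.4 Construction of the relaxations

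From now on, $(\gamma,r)$ is an admissible pair.

**Definition 5** Let $t_0=\frac12\gamma(\frac12)$. For $i=0,\dots,r$, define the following functions of $x$:

$$h_i=h(x,t_i),\qquad e_i=e(x,t_i),\qquad s_i=\gamma^{-1}(e_i),\qquad t_{i+1}=\tfrac12\gamma(e_i),$$

$$p_i=h_i-s_i-M\,\pi(s_i-t_i).$$

For $Z\in\mathbb IX$, apply McCormick's procedure to these expressions as written, and set

$$\check F^Z=\max\{\check f^Z,\check p_0^Z,\dots,\check p_r^Z\},\qquad\beta(Z)=\min_{x\in Z}\check F^Z(x).$$

The added continuous intrinsic functions are given their exact ranges as interval extensions. Their envelopes, or simply their constant bounds, serve as relaxations. Every shifted step has an interval within $[0,1]$, so the copies of the original factors have intervals within the original ones on $X$. Hence the enlarged factorization satisfies Assumption 1. It has $O((r+1)m)$ factors and the same $n$ variables.

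*Remark 1* In the setting of Theorem 1(c), take $N=2^{L^c}$. After their arguments are clipped to their domains, $\gamma$ and $\gamma^{-1}$ consist of $L^c$ squarings and $L^c$ square roots, respectively. The enlarged factorization can therefore be written down in time polynomial in $L$. This does not bound the precision needed to evaluate it.

Put $I(x)=\{i\le r:s_i(x)\le t_i(x)\}$.

**Lemma 2** *Let $x\in X$.*

(a) *There is an $i\le r$ with $e_i(x)=0<t_i(x)$. In particular, $I(x)\ne\emptyset$ and $s_r(x)=0$.*

(b) *If $f$ is lower semi-continuous, then $p_i(x)\le f(x)$ for all $i$.*

(c) *If $i\in I(x)$, then some $y\in X$ satisfies $\|y-x\|\le s_i(x)$ and $f(y)\le h_i(x)+s_i(x)$.*

*Proof* By Lemma 1(a) and induction, $0\le e_i\le t_i\le\frac12\gamma(\frac12)$, so $e_i=\gamma(s_i)$.

Suppose that $e_0,\dots,e_r$ are all positive. Lemma 1(b) gives $g_i\in G$ with $e_i\le g_i(x)<2t_i$. Then $g_0(x)<\gamma(\frac12)$, and $g_i(x)<\gamma(e_{i-1})\le\gamma(g_{i-1}(x))$ for $i\ge1$. This contradicts (G1). The first $i$ with $e_i=0$ has $t_i>0$, and all later $t_k$ and $e_k$ vanish. This proves (a).

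If $s_i>t_i$, then $p_i\le h_i-M\le\underline f(X)\le f(x)$. If $s_i=0$, then $p_i=h_i=f(x)$ by Lemma 1(c), and (c) holds with $y=x$. If $0<s_i\le t_i$, apply (G2) and (G3) with $s=s_i$ and $t=t_i$. □

### 2.5 Behavior on shrinking intervals

Fix $x^*\in X$ and a sequence $Z^l\to[x^*,x^*]$ in $\mathbb IX$. It need not be nested, and its members need not contain $x^*$.

**Definition 6** A factor $v$ is *sharp* if $\underline v(Z^l)$ and $\overline v(Z^l)$ both tend to $v(x^*)$.

Variables and constants are sharp. So are sums, products and continuous intrinsic functions of sharp factors. A step is sharp if its argument is sharp and nonzero at $x^*$. The next lemma shows that $e$ is sharp even when the steps from which it is computed are not.

**Lemma 3** *Let $t$ be a sharp factor with values in $[0,\frac12]$. Then $e(\cdot,t)$ is sharp. If $e(x^*,t(x^*))=0<t(x^*)$, then $h(\cdot,t)$ is sharp and has the value $f(x^*)$ at $x^*$.*

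*Proof* Write $t^*=t(x^*)$. If $a_j(x^*)\ne t^*$ for all $j$, every factor in Definition 2 is sharp by induction.

Otherwise, let $j$ be the first index with $a_j(x^*)=t^*$. The factors $a_1,\dots,a_j$ use only the first $j-1$ shifted steps. Hence they are sharp, and so is $E_j$. Since $\psi_j(x^*)=t^*$, both $E_j$ and $e$ have the value $t^*$ at $x^*$.

The interval of a positive part has a nonnegative lower endpoint, so (2) gives

$$\underline E_q(Z^l)\ge\underline E_j(Z^l)\to t^*.$$

The interval of $(t-E_q)_+$ therefore tends to $[0,0]$, and that of $e$ tends to $[t^*,t^*]$. Thus $e$ is sharp.

If $e(x^*,t^*)=0<t^*$, the second case cannot occur. Then $h$ is sharp, and Lemma 1(c) gives its value. □

**Lemma 4** *There is an $i\le r$ such that $t_i$, $s_i$, $h_i$ and $p_i$ are sharp, with*

$$s_i(x^*)=0<t_i(x^*),\qquad h_i(x^*)=p_i(x^*)=f(x^*).$$

*Proof* The constant $t_0$ is sharp. By Lemma 3 and induction, all $t_i$, $e_i$ and $s_i$ are sharp. Choose $i$ by Lemma 2(a) at $x^*$. By Lemma 3, $h_i$ is sharp with value $f(x^*)$. The factor $s_i-t_i$ is sharp and negative at $x^*$, so $\pi(s_i-t_i)$ is sharp with value zero. □

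The main result can now be stated.

**Theorem 2** *Let $f$ be lower semi-continuous, with a factorization satisfying Assumption 1, and let $(\gamma,r)$ be admissible. Then the functions $\check F^Z$ are continuous, partition monotonic convex relaxations of $f$, with $\check F^Z\ge\check f^Z$. For every $x^*\in X$ and every sequence $Z^l\to[x^*,x^*]$ in $\mathbb IX$ with $x^*\in Z^l$,*

$$\lim_{l\to\infty}\ \min_{x\in Z^l}\check F^{Z^l}(x)=f(x^*).$$

*Proof* Continuity, convexity and partition monotonicity are preserved by finite maxima. By (1) and Lemma 2(b), $\check F^Z\le f$ on $Z$. With $i$ as in Lemma 4,

$$f(x^*)\ge\beta(Z^l)\ge\underline p_i(Z^l)\to f(x^*).\qquad\square$$

To quantify the convergence, let $z$ be the midpoint of $Z$ and put $\underline p(Z)=\max_i\underline p_i(Z)$, so that $\underline p(Z)\le\beta(Z)$. Define

$$\Delta(Z)=\min_{i\in I(z)}\max\bigl\{s_i(z),\ h_i(z)+2s_i(z)-\underline p(Z)\bigr\},\qquad\omega(w)=\sup_{w(Z)\le w}\Delta(Z).$$

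The function $\omega$ is nonnegative, nondecreasing and bounded.

**Theorem 3** *Under the hypotheses of Theorem 2, every $Z\in\mathbb IX$ has a point $y\in X$ associated with it such that*

$$\|y-z\|\le\omega(w(Z)),\qquad\beta(Z)\ge f(y)-\omega(w(Z)).$$

*Moreover, the following hold as $w\to0$.*

(a) *$\omega(w)\to0$.*

(b) *Suppose that the factorization is polynomially tame, that its interval extensions are definable in the same structure (exact ranges are), and that $\gamma(s)=s^N$ with an integer $N$. Then $\omega(w)=O(w^\theta)$ for some $\theta>0$.*

(c) *Suppose that $\gamma(s)=\kappa s$ and that $w(\Phi(V))=O(w(V))$ uniformly for each continuous intrinsic function. Then $\omega(w)=O(w)$.*

*Proof* The point $y$ is given by Lemma 2(c), applied to an index that attains $\Delta(Z)$.

(a) Otherwise there are intervals $Z^l$ with $w(Z^l)\to0$ on which $\Delta$ is bounded away from zero. A subsequence tends to some $[x^*,x^*]$. For the index $i$ of Lemma 4, one has $s_i(z^l)\to0$ and eventually $i\in I(z^l)$. Both $h_i(z^l)$ and $\underline p_i(Z^l)$ tend to $f(x^*)$. Hence $\Delta(Z^l)\to0$, a contradiction.

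(b) The set $\{(s,w):s,w>0,\ \omega(w)\ge s\}$ is definable, and by (a) it contains no cusp. By Lemma 6 in Appendix A, it misses the cusp of some power $s^{N'}$. Thus $\omega(s^{N'})<s$ for small $s$, and $\theta=1/N'$ works.

(c) Let $w(Z)\le w$. All constants below are independent of $Z$. If the operands of a factor have intervals of width $O(w)$, so does the factor, unless it is a step with the interval $[0,1]$.

Suppose that $t_i$ has width $O(w)$. If every shifted step in the $i$th evaluation has a degenerate interval, then $h_i$ and $e_i$ have width $O(w)$. Otherwise, let the $j$th be the first with the interval $[0,1]$. The interval of $a_j-t_i$ contains zero and has width $O(w)$, and $E_j$ has width $O(w)$. It follows that

$$\underline E_q(Z)\ge\underline E_j(Z)\ge t_i(z)-O(w).$$

By (2), $e_i$ again has width $O(w)$, and $e_i(z)\ge t_i(z)-O(w)$.

By induction on $i$, there is a constant $C$ such that $s_i$ and $s_i-t_i$ have width at most $Cw$, and such that for each $i$

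$$h_i\text{ has width at most }Cw\qquad\text{or}\qquad e_i(z)\ge t_i(z)-Cw.\tag{3}$$

Call $i$ *good* if $t_i(z)-s_i(z)>Cw$. A good index lies in $I(z)$, and $\pi(s_i-t_i)$ then has the interval $[0,0]$. Since $s_i\ge e_i$, the first alternative in (3) holds. Therefore $\Delta(Z)\le3s_i(z)+2Cw$ for every good $i$.

If $k\ge1$ is not good, then

$$\tfrac12\kappa^2s_{k-1}(z)=t_k(z)\le s_k(z)+Cw.$$

Descending from $s_r(z)=0$ shows that the largest good index has $s_i(z)=O(w)$. If no index were good, the same descent would give $t_0\le s_0(z)+Cw=O(w)$, which is false for small $w$. □

*Remark 2* Some problem-dependent information is necessary for general data. For a computable real $a$, the function $f=-\pi(a^2)$ is constant. Valid and convergent lower bounds eventually exceed $-1$ exactly when $a=0$. Computing them alongside approximations of $a$ would decide whether $a=0$, which is undecidable [17]. Hence no algorithm produces such bounds for all lower semi-continuous factorable functions with computable constants. For polynomially tame factorizations, Theorem 1(b) reduces the missing information to one sufficiently large integer.

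## 3 Branch-and-bound with the tightened relaxations

This section combines the lower bounds with upper bounds that need no cone condition. Function values alone are inadequate: $\pi((x^2-2)^2)$ has minimum $0$ on $[1,2]$ but equals $1$ at every rational point. Define instead

$$\alpha(z)=\min_{i\in I(z)}\bigl(h_i(z)+2s_i(z)\bigr).$$

By Lemma 2(c),

$$f(y)+\|y-z\|\le\alpha(z)\quad\text{for some }y\in X.\tag{4}$$

**Definition 7** For a tolerance $\varepsilon>0$, start with the list $\{X\}$ and $U=+\infty$. Repeat the following until the list is empty.

1. Remove any interval $Z$ from the list, and let $z$ be its midpoint.
2. If $\alpha(z)<U$, set $U=\alpha(z)$ and $\hat x=z$.
3. If $\beta(Z)\ge U-\varepsilon$, discard $Z$. Otherwise, bisect a longest edge of $Z$ and add both halves to the list.

**Theorem 4** *Under the hypotheses of Theorem 2, the algorithm terminates for every $\varepsilon>0$ and every selection rule. On termination,*

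$$U-\varepsilon\le f^*\le U,$$

*and some $y\in X$ satisfies $\|y-\hat x\|\le\varepsilon$ and $f(y)\le f^*+\varepsilon$. The number of nodes is $O(\varepsilon^{-n/\theta})$ in the setting of Theorem 3(b), and $O(\varepsilon^{-n})$ in that of Theorem 3(c).*

*Proof* Choose $w_\varepsilon>0$ with $\omega(w_\varepsilon)\le\varepsilon$. If $w(Z)\le w_\varepsilon$, then after Step 2

$$U\le\alpha(z)\le\underline p(Z)+\Delta(Z)\le\beta(Z)+\varepsilon,$$

so $Z$ is discarded. Any $n$ successive bisections at least halve the width. The tree is therefore finite, with $O(1+w_\varepsilon^{-n})$ nodes, and Theorem 3 gives the stated counts.

The discarded intervals cover $X$, and $U$ never increases. Hence $f\ge U-\varepsilon$ on $X$. Finally, (4) at $\hat x$ gives $f^*\le f(y)+\|y-\hat x\|\le U\le f^*+\varepsilon$. □

The point $\hat x$ locates an $\varepsilon$-optimal point but need not itself be one. The example at the start of this section shows that this cannot be avoided with rational output.

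*Remark 3* Factorable constraints $c_k(x)\le0$ with a nonempty feasible set are handled by minimizing $f+(M+1)\sum_k\pi(c_k)$. This function is lower semi-continuous if $f$ and the $c_k$ are. At infeasible points it exceeds the constrained infimum by at least $1$. For $\varepsilon<1$, the point $y$ of Theorem 4 is thus feasible, and no constraint qualification is needed.

## 4 Examples

The examples below are analytical. No numerical performance is claimed.

*Example 1* Let $f=\pi(x)-\pi(x)$ on $[-1,1]$, with one step used twice. On every $Z=[-b,b]$ with $b>0$, the original relaxation has $\check f^Z(0)=-1$ [16, Example 3]. Here $h\equiv0$ and $Q=1$, so $(s/2,1)$ is admissible and $t_0=\frac18$. For $b\le\frac1{16}$, the intervals of $h_0$, $e_0$, $s_0$ and $\pi(s_0-t_0)$ are $[0,0]$, $[0,b]$, $[0,2b]$ and $[0,0]$. Consequently $-2b\le\beta(Z)\le0$.

*Example 2* Let $f=\pi(x)-\pi(x^k)\equiv0$ on $[-1,1]$, with $k\ge3$ odd. The mode $(0,1)$ has the value $-1$ and never occurs. Its closed description $x\le0\le x^k$ is nevertheless feasible. Enumerating modes with closed inequalities thus gives the bound $-1$ on every neighborhood of zero.

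The function $h$ equals $1$ if $x^k\le t<x$ and vanishes otherwise. In the former case $e\ge x^k>t^k$, so $(s^k,2)$ is admissible. For $N<k$, the gauge $s^N$ violates (G2) at $t=s$ and $x=2s$ when $s$ is small. Repeated cubing produces $k=3^j$ with $O(j)$ factors. The exponent in Theorem 1(c) must therefore be allowed to grow exponentially with the number of factors.

*Example 3* The number $n+1$ of minorants is the least possible for the property in Lemma 4. Let $f=\sum_{j=1}^n\pi(x_j)$ on $[-1,1]^n$. Suppose that at each point some member of a family of functions is continuous and agrees with $f$.

Start with $x^0=0$. Given $x^k$ with $k$ positive and $n-k$ zero coordinates, choose a member that differs from $k$ by less than $\frac12$ on an open neighborhood of $x^k$. Obtain $x^{k+1}$ by making one more coordinate positive while staying in all neighborhoods chosen so far. The $n+1$ chosen members have distinct values at $x^n$.

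*Example 4* In the hybrid system of [16, Section 4.2], the states are affine in the controls once the mode is fixed. The switching functions are then affine and each $f^\sigma$ is quadratic, so Theorem 1(d) applies. With a sufficiently small linear gauge, Theorem 5 in Appendix B closes the optimality gap to any tolerance, whether or not the objective is semi-continuous.

## 5 Conclusion

Lower semi-continuity suffices for a function built from continuous operations and steps to have convergent relaxations of McCormick type. For tame intrinsic functions, they cost $n+1$ additional passes through the factorization and no additional variables. The same passes supply convergent upper bounds. The construction requires an admissible gauge, which is explicit for a fixed algebraic library with rational data but may then be extremely flat. Finding moderate gauges for particular models is the main task on the way to an implementation.

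## A Existence of admissible gauges

Each condition of Definition 4 will be obtained by making a cusp avoid a set. Let

$$Y_1=\{(g_0(x),\dots,g_n(x)):x\in X,\ g_0,\dots,g_n\in G\}\subset\mathbb R^{n+1}.$$

Define three sets of pairs $(s,\rho)\in(0,\frac12]^2$ as follows.

- $Y_2$: some $x\in X$ and $t\in[s,\frac12]$ satisfy $e(x,t)\le\rho$ and $h(x,t)>f(x)+s$.
- $Y_3$: some $x\in X$ and $t\in[s,\frac12]$ satisfy $e(x,t)\le\rho$, and $f(y)>h(x,t)+s$ for all $y\in X$ with $\|y-x\|\le s$.
- $Y_4$: for every $x\in X$ with $e(x,\rho)=0$, there is a $y\in X$ with $f(x)>f(y)+s$.

If $f$ is not lower semi-continuous, put $Y_2=\emptyset$ instead. Condition (G1) with $r=n$ says that $K_\gamma^{n+1}$ misses $Y_1$. For $k=2,3,4$, the required condition (G$k$) holds if $K_\gamma^2$ misses $Y_k$, because $(s,\gamma(s))\in K_\gamma^2$. Smaller gauges have smaller cusps, and the minimum of finitely many gauges is a gauge. The four sets can thus be treated separately.

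**Lemma 5** *Let $k\in\{2,3,4\}$. For each $s\in(0,\frac12]$, one has $(s,\rho)\notin Y_k$ for all sufficiently small $\rho>0$. Within $(0,\frac12]^2$, a pair outside $Y_k$ stays outside when $s$ increases or $\rho$ decreases.*

*Proof* The second assertion follows from the definitions and Lemma 1(c). For the first with $k=4$, choose $x$ with $f(x)\le f^*+s$. By Lemma 1(c), $e(x,\rho)=0$ for small $\rho$.

For $k=2,3$, suppose that $(s,\rho^l)\in Y_k$ with $\rho^l\to0$ and witnesses $(x^l,t^l)$. Pass to a subsequence on which $x^l\to x$ and $\sigma(x^l,t^l)=\sigma$ is constant. By Lemma 1(a) and continuity, $g_j^\sigma(x)\le0$ if $\sigma_j=0$, and $g_j^\sigma(x)\ge s>0$ if $\sigma_j=1$. Hence $\sigma(x)=\sigma$ and

$$h(x^l,t^l)=f^\sigma(x^l)\to f(x).$$

For $k=2$ this gives $\limsup f(x^l)\le f(x)-s$, contrary to lower semi-continuity. For $k=3$, the choice $y=x$ gives a contradiction for large $l$. □

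Three facts about o-minimal structures are used next [4, Chapters 3 and 4].

- A definable univariate function is continuous outside a finite set.
- The image of a subset of $\mathbb R^n$ under a definable map into $\mathbb R^{n+1}$ has empty interior.
- Given finitely many definable subsets of $\mathbb R^d$, there is a *cell decomposition*. This is a finite definable partition of $\mathbb R^{d-1}$, with continuous definable functions $\xi_1<\dots<\xi_k$ on each part. Each graph, and each band into which the graphs cut the cylinder over that part, lies inside or outside each given set.

**Lemma 6** *Let $Y\subset\mathbb R^d$ be definable in an o-minimal structure on the real field. There is a definable gauge $\gamma$ such that $K_\gamma^d$ is contained in $Y$ or is disjoint from $Y$. If the structure is polynomially bounded, one may take $\gamma(s)=s^N$ with an integer $N$.*

*Proof* For $d=1$, the set $Y$ is a finite union of points and intervals, so $(0,2^{-N}]$ has this property for large $N$.

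For $d>1$, take a cell decomposition for $Y$ and the hyperplane $\{y_d=0\}$. Apply the induction hypothesis to all parts of $\mathbb R^{d-1}$, and let $\gamma$ be the minimum of the resulting gauges. Then $K_\gamma^{d-1}$ lies in a single part $C$. The zero function is one of the functions on $C$. Let $\xi$ be the next one above it, or $\xi=1$ if there is none. The set

$$B=\{(y',y_d):y'\in C,\ 0<y_d<\xi(y')\}$$

lies inside or outside $Y$.

For $\rho>0$, the set $K_\rho=\{y'\in K_\gamma^{d-1}:y_{d-1}\ge\rho\}$ is compact, since all coordinates of its points are at least $\rho$. Therefore

$$\eta(\rho)=\min\bigl(\{1\}\cup\xi(K_\rho)\bigr)$$

is positive, nondecreasing and definable. It is continuous on some interval $(0,\rho_0]$. Put $\gamma'(0)=0$ and $\gamma'(\rho)=\gamma(\rho)\,\eta(\min\{\rho,\rho_0\})$ for $\rho\in(0,\frac12]$. This is a definable gauge with $\gamma'\le\gamma$. Every $y\in K_{\gamma'}^d$ satisfies

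$$0<y_d\le\gamma'(y_{d-1})<\eta(y_{d-1})\le\xi(y'),\tag{5}$$

so $K_{\gamma'}^d\subset B$.

In the polynomially bounded case, $\gamma$ is a power by induction, and $\eta(\rho)\ge\rho^k$ on some interval $(0,\rho_1]$. Then (5) holds with $\gamma'(s)=s^N$ as soon as $\gamma'\le\gamma$, $N>k$ and $2^{-N}\le\rho_1$. □

**Lemma 7** *Let $P\in\mathbb Z[y_1,\dots,y_d]$ be nonzero and of degree at most $D$. Let $H$ be the sum of the absolute values of its coefficients. If $N\ge2$ and $N>D+\log_2H$, then $P$ has constant nonzero sign on the cusp of $s^N$.*

*Proof* Order the exponents occurring in $P$ lexicographically, beginning with the last coordinate, and let $a$ be the least. For another exponent $b$, let $i$ be the last index with $b_i\ne a_i$, so that $b_i>a_i$. On the cusp,

$$\frac{y^b}{y^a}\le y_i\,y_{i-1}^{-D}\le y_{i-1}^{N-D}\le2^{D-N}<\frac1H .$$

The term with exponent $a$ has a coefficient of modulus at least one, so it outweighs all others together. □

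*Proof of Theorem 1*

(a) The coordinates of a point in a cusp are distinct, so (G1) holds with $r=Q$ for every gauge. By Lemma 5, choose a strictly decreasing sequence $0<\rho_k\le2^{-k-1}$, $k\ge1$, with $(2^{-k-1},\rho_k)\notin Y_2\cup Y_3\cup Y_4$. Let $\gamma(0)=0$, and interpolate the values $\gamma(2^{-k})=\rho_k$ linearly. This is a gauge. If $s\in[2^{-k-1},2^{-k}]$, then $\gamma(s)\le\rho_k$. By the monotonicity in Lemma 5, $K_\gamma^2$ misses all three sets.

(b) The sets $Y_1,\dots,Y_4$ are definable, and none contains a cusp. For $Y_1$, this holds because it has empty interior, whereas cusps do not. For the others, it follows from Lemma 5. Lemma 6 therefore gives cusps that miss them.

(c) Consider a prenex formula with $\ell$ free variables and at most two quantifier blocks of at most $k$ variables each. Suppose its polynomials have degree at most $d\ge2$ and integer coefficients of at most $\tau$ bits. By [1, Theorem 14.16], it is equivalent to a quantifier-free formula whose integer polynomials have degree $d^{O(k^2)}$ and coefficients of $\tau d^{O(k^2\ell)}$ bits.

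Introduce one variable for each factor of each evaluation. The relation between a factor and its operands is quantifier-free, of degree bounded in terms of the library. Since the factors are uniquely determined by the inputs, their variables may be placed in either an existential or a universal block. For $Y_1$, use $n+1$ existentially quantified copies of the factorization, with step outputs free in $\{0,1\}$. In each copy, a disjunction selects the argument of one step.

Each of $Y_1,\dots,Y_4$ is thus defined by a formula of the above kind, with $k=O(L^2)$, $\ell,\tau=O(L)$ and $d=O(1)$. After elimination, every nonzero polynomial has $D+\log_2H<2^{L^c}$ for a suitable $c$. By Lemma 7, the cusp of $s^N$ lies inside or outside each of the four sets when $N\ge2^{L^c}$. As in (b), it cannot lie inside.

(d) For $g_0,\dots,g_n\in G$, the affine functions $1,g_0,\dots,g_n$ satisfy a nontrivial linear relation. If (G1) failed at $x$, their values would be positive, each at most $\kappa$ times its predecessor. For small $\kappa$, the first nonzero term of the relation would then outweigh the rest. There are finitely many tuples, so (G1) holds for small $\kappa$.

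Let $\Lambda$ be a common Lipschitz constant of all $g\in G$ and all $f^\sigma$. Each set $S_\tau=\{x\in X:\sigma(x)=\tau\}$ is convex, and its closure $\overline S_\tau$ is a polytope. Let $x,t,s$ be as in (G2) and (G3). Put $\tau=\sigma(x)$, $\sigma=\sigma(x,t)$ and

$$P=\{y\in\overline S_\tau:\ g_j^\sigma(y)\le0\text{ whenever }\sigma_j=0\}.$$

The point $x\in S_\tau$ violates the displayed inequalities by at most $\kappa s$, by Lemma 1(a). If $P$ were empty, the largest violation would have a positive minimum on $\overline S_\tau$. Since there are finitely many pairs $(\sigma,\tau)$, this is excluded for small $\kappa$.

Hoffman's theorem [6] bounds the distance to a nonempty polyhedron by a constant times the largest violation of its inequalities. It yields $y\in P$ with $\|y-x\|\le A\kappa s$, where $A$ can be chosen common to all pairs. Take $\kappa$ so small that $\max\{1,2\Lambda\}A\kappa\le1$. Then $\|y-x\|\le s$, and $g_j^\sigma(y)>t-s/2>0$ whenever $\sigma_j=1$. Hence $\sigma(y)=\sigma$ and $|f(y)-h(x,t)|\le s/2$, which proves (G3). If $f$ is lower semi-continuous, then $y\in\overline S_\tau$ implies $f(y)\le f^\tau(y)\le f(x)+s/2$. This proves (G2).

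Finally, $f^*=f^\tau(\bar x)$ for some mode $\tau$ and some $\bar x\in\overline S_\tau$. Fix $x'\in S_\tau$. For $\lambda\in(0,1]$, the point $x_\lambda=(1-\lambda)\bar x+\lambda x'$ lies in $S_\tau$. There are constants $b>0$ and $C\ge1$ such that $f(x_\lambda)\le f^*+C\lambda$, and such that $g_j^\tau(x_\lambda)\ge b\lambda$ whenever $\tau_j=1$. With $\lambda=s/C$ and $\kappa\le b/(2C)$, Lemma 1(c) gives (G4). □

## B Branch-and-bound without semi-continuity

Without lower semi-continuity, the $p_i$ need not be minorants of $f$, and Theorem 2 is not claimed. Even the value that the bounds should approach is then NP-hard to determine. Indeed, let $\mathcal B$ be a Boolean formula written with products and complements. The infimum of $-\mathcal B(\pi(x_1),\dots,\pi(x_n))$ on any neighborhood of the origin is $-1$ exactly when $\mathcal B$ is satisfiable.

The value $f^*$ can nevertheless be enclosed. For $0<\varepsilon\le\gamma(\frac12)$, put $t=\gamma(\varepsilon)$ and

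$$\tilde f(x)=h(x,t)+M\pi(e(x,t)),\qquad s(x)=\gamma^{-1}(e(x,t)).$$

Let $\tilde\beta(Z)$ be the minimum of the convex McCormick relaxation of $\tilde f$ on $Z$. Let $\tilde\alpha(z)=\min\{f(z),h(z,t)+2s(z)\}$ if $s(z)\le t$, and $\tilde\alpha(z)=f(z)$ otherwise.

**Theorem 5** *Let $f$ have a factorization satisfying Assumption 1, let $(\gamma,r)$ be admissible, and let $0<\varepsilon\le\gamma(\frac12)$. With $\tilde\alpha$ and $\tilde\beta$ in place of $\alpha$ and $\beta$, the algorithm of Definition 7 terminates. On termination,*

$$U-2\varepsilon\le f^*\le U,$$

*and some $y\in X$ satisfies $\|y-\hat x\|\le2\varepsilon$ and $f(y)\le f^*+2\varepsilon$.*

*Proof* If the algorithm does not terminate, its tree has an infinite branch $Z^l\to[x^*,x^*]$ with $\tilde\alpha(z^l)-\tilde\beta(Z^l)>\varepsilon$ for all $l$. By Lemma 3, $e(\cdot,t)$ is sharp along this branch.

If $e(x^*,t)=0$, then $h(\cdot,t)$ is sharp with value $f(x^*)$, and $s(z^l)\to0$. Hence

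$$\limsup\tilde\alpha(z^l)\le f(x^*)\le\liminf\tilde\beta(Z^l).$$

If $e(x^*,t)>0$, then $\pi(e(\cdot,t))$ eventually has the interval $[1,1]$, so that

$$\tilde\beta(Z^l)\ge\underline f(X)+M\ge f(z^l)\ge\tilde\alpha(z^l).$$

Both cases contradict the choice of the branch.

On termination, $U-\varepsilon\le\inf_X\tilde f$. By (G4) and Lemma 1(c), $\inf_X\tilde f\le f^*+\varepsilon$. By (G3) and Lemma 1(c), property (4) also holds for $\tilde\alpha$. Therefore some $y\in X$ satisfies $f^*\le f(y)+\|y-\hat x\|\le U\le f^*+2\varepsilon$. □
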